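# A ONE-EDGE PROOF THAT THE JOINT SCORE MATRIX DOES NOT DETERMINE A CAUSAL ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two three-variable chains with unit Gaussian noise can share the expected score-Jacobian matrix diag(5, 5, 1) while having no causal order in common (Anonymous, 2026). The known proof fixes numerical mechanisms and evaluates moments along the chain. Is this calculation needed? We give a proof in which no moment has to be evaluated. Each child is a quadratic function of its parent, with slope equal to twice the standardized parent. A single 2 × 2 Hessian then shows that each node adds 1 to its own diagonal entry and 4 to its parent's. The matrix therefore only counts children, and the two chains have equal counts. We obtain the full statement, with every regularity condition verified. The same computation works for any directed acyclic graph. It also leads to the exact worst-case success probability, 1/(d − 1)!, of the best randomized matrix-only rule on d variables.

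## 1 INTRODUCTION

Count the children of each variable in $X_1\to X_2\to X_3$. In label order, the counts are $(1,1,0)$. The chain $X_2\to X_1\to X_3$ gives the same list, although it reverses the first edge. A statistic that records only these counts cannot order both chains.

Anonymous (2026, Theorem 3.1) shows that the expected joint score-Jacobian matrix also fails on these two chains. That proof chooses quadratic mechanisms with explicit coefficients and computes the moments of the first two variables. It then reduces the expected Hessian to a sum of gradient outer products and assembles a $3\times3$ matrix, which turns out to be invariant under exchanging labels 1 and 2. We know of no other proof.

We reduce this theorem to the count of children. The idea is to let each mechanism normalize its own input. On every edge $i\to j$, set

$$X_j=\frac{(X_i-\mathbb E X_i)^2}{\operatorname{sd}(X_i)}+\epsilon_j, \tag{1}$$

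where sd denotes standard deviation. The slope has mean 0 and second moment 4 by definition, whatever the distribution of the parent. Every edge thus makes the same contribution to the matrix, and examining one edge is enough.

The theorem and its quadratic counterexample are due to Anonymous (2026). On three nodes, Eq. 1 produces translates of those models. Our contribution is the simpler argument and its extension to other graphs.

## 2 MODEL, MATRIX, AND ORDERING RULES

We keep the model class and notation of Anonymous (2026), so that the statement proved below is the same.

**Model.** Let $\mathcal G=([d],\mathcal E)$ be a directed acyclic graph (DAG), with parent sets $\mathrm{pa}(j)$ and child sets $\mathrm{ch}(j)$. A leaf is a childless node. An additive noise model $M$ with graph $\mathcal G_M=\mathcal G$ generates

$$X_j=f_j(\mathbf X_{\mathrm{pa}(j)})+\epsilon_j,\qquad \epsilon_1,\dots,\epsilon_d\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2),\quad\sigma^2>0.$$

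The class $\mathfrak M_d$ consists of the models with non-degenerate edges (Assumption A.1) and regular densities (Assumption A.2).

**Densities.** Write $r_j(\mathbf x)=x_j-f_j(\mathbf x_{\mathrm{pa}(j)})$, so that $r_j(\mathbf X)=\epsilon_j$. Call a nonempty set $\mathcal S\subseteq[d]$ ancestor-closed if it contains the parents of all its members. For such a set, the map $\mathbf x_{\mathcal S}\mapsto(r_j)_{j\in\mathcal S}$ is a triangular bijection with Jacobian determinant 1. Hence $\mathbf X_{\mathcal S}$ has density

$$p_{\mathcal S}=(2\pi\sigma^2)^{-|\mathcal S|/2}\exp\Big(-\frac1{2\sigma^2}\sum_{j\in\mathcal S}r_j^2\Big). \tag{2}$$

**The matrix.** With $p=p_{[d]}$, the joint score-Jacobian information matrix (SJIM) is

$$\mathbf F(M)=\mathbb E\big[-\nabla^2\log p(\mathbf X)\big].$$

**Orders and rules.** A permutation $\pi\in\mathfrak S_d$ is valid for $\mathcal G$ if $\pi(i)<\pi(j)$ on every edge $i\to j$. These permutations form the set $\Pi(\mathcal G)$. A matrix-only rule $T$ maps the set $\mathbb S^d_+$ of positive semidefinite matrices to $\mathfrak S_d$. A randomized rule maps each such matrix to a distribution on $\mathfrak S_d$.

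## 3 CHILD COUNTS ARE NOT AN ORDER

The first result is the three-variable theorem. The other two show how far its proof extends and are not needed for it.

### 3.1 Equal Counts, Opposite Orders

**Theorem 3.1** (Insufficiency of the joint SJIM; Anonymous, 2026)**.** *The chains $\mathcal G_A:1\to2\to3$ and $\mathcal G_B:2\to1\to3$ carry models $M_A,M_B\in\mathfrak M_3$ with $\sigma^2=1$ for which*

$$\mathbf F(M_A)=\mathbf F(M_B)=\operatorname{diag}(5,5,1),\qquad \Pi(\mathcal G_A)\cap\Pi(\mathcal G_B)=\varnothing.$$

*Hence every $T:\mathbb S^3_+\to\mathfrak S_3$ has $T(\mathbf F(M_k))\notin\Pi(\mathcal G_k)$ for some $k\in\{A,B\}$.*

**Reading the matrix.** Each 5 is $1+4$: the node's own noise supplies 1, and its child supplies 4. The off-diagonal entry that would reveal which node is the child equals minus the mean slope. Centering makes that entry zero.

**Proof idea.** Use Eq. 1 on an edge $i\to j$. Let $a=\operatorname{sd}(X_i)$, and let $z$ be the standardized value of $x_i$. In the coordinates $(x_i,x_j)$, the term $r_j^2/2$ of $-\log p$ has Hessian

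$$\begin{pmatrix}4z^2-2r_j/a&-2z\\-2z&1\end{pmatrix}.$$

Its mean is $\operatorname{diag}(4,1)$, because $z$ is standardized and the noise is centered. Adding the terms gives $\mathbf F=\operatorname{diag}(1+4|\mathrm{ch}(i)|)$. The complete proof is in Appendix B.1.

### 3.2 What the Same Count Gives on Larger Graphs

The computation does not depend on where the edge lies in the chain. It also accepts a vector of parents in place of one parent.

**Proposition 3.2** (A child-counting model on every DAG)**.** *Every DAG on $[d]$ carries a model $M\in\mathfrak M_d$ with $\sigma^2=1$ and*

$$\mathbf F(M)=\operatorname{diag}\big(1+4|\mathrm{ch}(1)|,\dots,1+4|\mathrm{ch}(d)|\big). \tag{3}$$

**Corollary 3.3** (Best worst-case success probability)**.** *For every $d\ge1$, with the maximum taken over randomized matrix-only rules,*

$$\max_T\ \inf_{M\in\mathfrak M_d}\ \Pr\big[T(\mathbf F(M))\in\Pi(\mathcal G_M)\big]=\frac1{(d-1)!}.$$

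**What remains after the first leaf.** Any two DAGs with the same list of child counts can share a matrix. In the worst case, no rule improves on finding one leaf and guessing the rest of the order. For $d=3$, the upper bound $1/2$ appears in Anonymous (2026, Appendix C.5).

**Proof idea.** For the proposition, whiten the parent vector. For the corollary, note that all $(d-1)!$ chains ending at node $d$ have the same counts. The known leaf criterion (Xu et al., 2024) gives a rule that attains the resulting bound. See Appendices B.2 and B.3.

## 4 RELATED WORK

**Ordering from Expected Curvature.** In linear models with equal noise variances, the precision matrix yields a full order through Schur updates (Ghoshal & Honorio, 2018). For nonlinear models, Rolland et al. (2022) detect leaves from the variance of the diagonal of the score Jacobian, and Xu et al. (2024) use its mean. Wu & Xie (2026) apply Schur updates to the mean Jacobian and identify the one-step error as a gradient covariance. Kang et al. (2026) give non-Gaussian chains on which the expected-diagonal rule fails at its first step. These results analyze particular procedures. Anonymous (2026), the closest work, excludes every matrix-only rule, and that is the statement reproved here.

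**Quadratic Mechanisms.** Gaussian conditionals with quadratic means are standard test cases for sampling algorithms (Haario et al., 1999; Pagani et al., 2019). In causal ordering, Montagna et al. (2023, Example 1) compute the score variances $(5,1)$ for $X_1=\epsilon_1$, $X_2=X_1^2+\epsilon_2$. This is Eq. 1 with a standard normal parent. Our proof keeps the contribution of that edge unchanged when the parent has another distribution.

**Standardization During Generation.** Ormaniec et al. (2024) standardize each variable before passing it to its children, so that the relative scales of mechanism and noise do not drift along the causal order. We use the same device inside the mechanism. The observed variables are not rescaled, so their noise variances stay equal.

## 5 DISCUSSION AND LIMITATIONS

**What has been removed.** Table 1 compares the two arguments. The main saving is the evaluation of moments. With explicit coefficients, three nodes require the fourth Gaussian moment, and a chain of $d$ nodes would involve moments of order $2^{d-1}$. Our argument needs only their finiteness.

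Table 1: **Steps in the two proofs of Theorem 3.1.**

| Step | Anonymous (2026, Appendix C.5) | Appendix B.1 |
|---|---|---|
| Mechanisms | Two formulas with tuned constants | One rule for every edge |
| Moments | Evaluated, including $\operatorname{Var}(X_1^2)+1=3$ | None evaluated |
| Expected Hessian | Reduced to $\sum_i\mathbb E[\nabla r_i\nabla r_i^\top]$ by independence | Read off directly |
| Matrix computed | $3\times3$, with two different slopes | One $2\times2$ block |
| Equality of matrices | Computed entries survive relabeling | Child counts agree |

**What has not changed.** The earlier proof is already short, and we do not claim a new three-variable example. Evaluating the constants in Eq. 1 would give the earlier $M_A$ shifted by $(0,1,\sqrt3)$. Both proofs use independent noises to factor the density, and both need polynomial models to be regular. The earlier proof states this regularity briefly, and Lemma A.1 verifies it.

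**Scope.** The results concern the exact population matrix in the worst case over $\mathfrak M_d$. They place no limit on methods that use samples or marginal scores.

## 6 CONCLUSION

When each quadratic mechanism standardizes its input, the expected joint score Jacobian records only how many children each node has. One $2\times2$ Hessian establishes this for chains. The insufficiency theorem follows because two chains can have equal counts and incompatible orders.

## A ASSUMPTIONS AND A SUPPORTING RESULT

### A.1 Conditions Defining the Model Class

Together with the Gaussian noise of Section 2, the following conditions define $\mathfrak M_d$. They restate Assumptions A.2 and A.3 of Anonymous (2026).

**Assumption A.1** (Non-degenerate edges)**.** Each edge $i\to j$ has $0<\mathbb E[(\partial_if_j)^2]<\infty$.

**Assumption A.2** (Regularity)**.** The following hold for each ancestor-closed $\mathcal S$ and all $i,j\in\mathcal S$.

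(a) The functions $f_i$ and $p_{\mathcal S}$ are $C^2$, and $p_{\mathcal S}>0$.

(b) The quantities $\|\nabla\log p_{\mathcal S}\|_2^2$, $\|\nabla^2\log p_{\mathcal S}\|_F$, $\|\nabla f_i\|_2^2$, and $|r_i|\,\|\nabla^2f_i\|_F$ have finite means under $p_{\mathcal S}$.

(c) For almost every value of the other coordinates, $\partial_jp_{\mathcal S}\to0$ as $x_i\to\pm\infty$.

(d) Suppose that $i$ has no child in $\mathcal S$ and that $\mathcal R=\mathcal S\setminus\{i\}$ is nonempty. Let $\partial^\alpha$ be a derivative of order at most 2 in $\mathbf x_{\mathcal R}$. For almost every $\mathbf x_{\mathcal R}$, the integral $\int\partial^\alpha p_{\mathcal S}\,dx_i$ converges absolutely and equals $\partial^\alpha p_{\mathcal R}$.

### A.2 Polynomial Models Are Regular

**Lemma A.1.** *Every model with polynomial mechanisms and $\sigma^2=1$ satisfies Assumption A.2.*

*Proof.* Eq. 2 gives (a). The quantities in (b) are bounded by polynomials in $\mathbf X$, hence by polynomials in the Gaussian noises, so their means are finite.

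Each derivative of $p_{\mathcal S}$ is a polynomial times $p_{\mathcal S}$. Also $p_{\mathcal S}\le e^{-(x_i-f_i)^2/2}\le e^{f_i^2/2-x_i^2/4}$, where $f_i$ does not involve $x_i$. When the other coordinates range over a bounded set, each derivative is therefore at most $C(1+|x_i|)^me^{-x_i^2/4}$ in absolute value, for some $C$ and $m$. This bound vanishes at infinity, which gives (c). It is integrable, so $p_{\mathcal R}=\int p_{\mathcal S}\,dx_i$ may be differentiated under the integral sign, which gives (d). □

## B DEFERRED PROOFS

### B.1 Proof of Theorem 3.1

*Proof.* Take any directed chain on $[d]$, with $\sigma^2=1$ and the zero mechanism at its root. Moving along the chain, give each edge $i\to j$ the mechanism

$$f_j(x_i)=\frac{(x_i-\mu)^2}{a},\qquad \mu=\mathbb EX_i,\quad a=\operatorname{sd}(X_i).$$

Each $X_i$ is a nonconstant polynomial in the noises, so $0<a<\infty$. Put $z=(x_i-\mu)/a$. Then $f_j'=2z$, and at $\mathbf x=\mathbf X$ we have $\mathbb Ez=0$, $\mathbb Ez^2=1$, and $\mathbb Er_j=\mathbb E\epsilon_j=0$. The model lies in $\mathfrak M_d$, because $\mathbb E[(f_j')^2]=4$ and Lemma A.1 applies.

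By Eq. 2, $\mathbf F$ is the sum of the mean Hessians of the terms $r_j^2/2$. The root's term adds 1 to its own diagonal entry. For an edge $i\to j$, the term $r_j^2/2$ depends only on $(x_i,x_j)$ and has gradient $(-2zr_j,\ r_j)$. Its mean Hessian is

$$\mathbb E\begin{pmatrix}4z^2-2r_j/a&-2z\\-2z&1\end{pmatrix}=\begin{pmatrix}4&0\\0&1\end{pmatrix}. \tag{4}$$

Thus $\mathbf F$ is diagonal, with $F_{ii}=1+4|\mathrm{ch}(i)|$.

Both $\mathcal G_A$ and $\mathcal G_B$ have child counts $(1,1,0)$, so both models have matrix $\operatorname{diag}(5,5,1)$. The first graph requires $\pi(1)<\pi(2)$ and the second requires $\pi(2)<\pi(1)$. Their sets of valid orders are disjoint, and $T(\operatorname{diag}(5,5,1))$ misses at least one of them. □

### B.2 Proof of Proposition 3.2

*Proof.* Define the mechanisms in a topological order, with zero at the roots. Let $j$ have parent set $P\ne\varnothing$. The variables already defined are polynomials in the noises and have a joint density by Eq. 2. Hence $\mathbf X_P$ has a finite mean $\boldsymbol\mu$ and a finite, positive definite covariance $\boldsymbol\Sigma$. Using the symmetric root $\mathbf W=\boldsymbol\Sigma^{-1/2}$, set

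$$f_j(\mathbf x_P)=(\mathbf x_P-\boldsymbol\mu)^\top\mathbf W(\mathbf x_P-\boldsymbol\mu),\qquad \mathbf z=\mathbf W(\mathbf x_P-\boldsymbol\mu).$$

Then $\nabla f_j=2\mathbf z$, $\mathbb E\mathbf z=\mathbf 0$, and $\mathbb E[\mathbf z\mathbf z^\top]=\mathbf I$. In the coordinates $(\mathbf x_P,x_j)$, Eq. 4 becomes

$$\mathbb E\begin{pmatrix}4\mathbf z\mathbf z^\top-2r_j\mathbf W&-2\mathbf z\\-2\mathbf z^\top&1\end{pmatrix}=\begin{pmatrix}4\mathbf I&\mathbf 0\\\mathbf 0^\top&1\end{pmatrix}.$$

Adding these blocks and the root terms gives Eq. 3. Each edge has $\mathbb E[(\partial_if_j)^2]=4$, and Lemma A.1 gives regularity. □

### B.3 Proof of Corollary 3.3

*Proof.* By Appendix B.1, the $(d-1)!$ chains on $[d]$ ending at node $d$ all carry models with matrix $\operatorname{diag}(5,\dots,5,1)$. Each has exactly one valid order, and these orders are distinct. The success probabilities of any rule on these models sum to at most 1, which proves the upper bound.

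For the lower bound we use the leaf criterion of Xu et al. (2024), whose derivation we recall. For any $M\in\mathfrak M_d$, Eq. 2 gives

$$\sigma^2F_{ii}=1+\sum_{j\in\mathrm{ch}(i)}\mathbb E\big[(\partial_if_j)^2-\epsilon_j\,\partial_i^2f_j\big]=1+\sum_{j\in\mathrm{ch}(i)}\mathbb E\big[(\partial_if_j)^2\big].$$

The discarded products are integrable by Assumption A.2(b). Their means vanish because $\epsilon_j$ is centered and independent of $\mathbf X_{\mathrm{pa}(j)}$. By Assumption A.1, the smallest diagonal entries occur exactly at the leaves.

Consider the rule that places a node with smallest diagonal entry last and orders the other nodes uniformly at random. Every leaf is last in some valid order, so this rule succeeds with probability at least $1/(d-1)!$ on every model. □
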